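# s-t Paths Using the Min-Sum Algorithm with a Patient Sink

Claude

*Autonomous unpublished manuscript*

***Abstract*— On a directed graph with positive weights and a unique shortest s-t path, of weight $W$, the min-sum algorithm is known to converge after $W^2/(\epsilon w_{min})+W/w_{min}$ iterations. Here $\epsilon$ is the gap to the second best path and $w_{min}$ is the least edge weight. We remove both the gap and the uniqueness assumption by changing only the update schedule: the sink does not update its messages until one of its incoming edges is selected. For any positive weights, a shortest path can then be read from the messages after $W/w_{min}$ iterations, and the estimates identify the union of all shortest paths after $2W/w_{min}$ iterations. In the worst case, the first bound is within one iteration of optimal for deterministic distributed algorithms, and the second is attained. We also show that if the sink does not wait, the leading term of the earlier bound cannot be improved.**

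## I. Introduction

The min-sum algorithm turns an integer program into a distributed algorithm in which each constraint exchanges messages with its variables. Ruozzi and Tatikonda [1] analyzed it for *the shortest s-t path problem*: given a directed graph $G=(V,E)$ with weights $w_e>0$, find a lightest path from $s$ to $t$. Let $W$ be the weight of such a path and $w_{min}$ the least edge weight. They proved that if every other path is heavier by at least $\epsilon>0$, then min-sum is correct at every iteration

$$n>\frac{W^2}{\epsilon w_{min}}+\frac{W}{w_{min}}. \tag{1}$$

They left open whether this bound is tight.

Later work covers more general problems. For min-cost flow, Gamarnik, Shah, and Wei [2] obtained the bound $(\lfloor L/2\delta\rfloor+1)|V|$, where $L$ is the largest cost of a simple path and $\delta$ the least cost of a cycle in the residual graph of the optimum. Park and Shin [3] gave a criterion for linear programs which yields $O(w_{max}|E|^{2.5}/\rho)$ iterations for shortest paths, where $\rho$ is the least rate at which the objective grows away from the optimum. Dai et al. [4] obtained $O(|V|^2w_{max})$ iterations for vertex-disjoint paths with integer weights. Applied to s-t paths, these convergence theorems share two limitations:

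1) They require a unique optimum.
2) They deteriorate as the gap shrinks. Both $\delta$ and $\rho$ are at most $\epsilon$, and the integrality assumption of [4] forces $\epsilon\geq 1$.

For matching, Brunsch et al. [5] showed that such slow convergence really occurs, even on a single cycle.

We show that for s-t paths both limitations disappear if the sink waits. We keep the factor graph, the update rule, the zero initialization, and the estimates of [1]. The only change is that $t$ does not update its messages until an edge entering $t$ has been estimated to lie on the path. This rule is local and has no parameters. With it, for all positive weights:

1) A shortest path can be read from the messages after $\lfloor W/w_{min}\rfloor$ iterations. This is (1) without its first term.
2) After $2\lfloor W/w_{min}\rfloor$ iterations, the edges with estimate 0 are exactly those on no shortest path. On an acyclic graph, $2|V|-2$ iterations suffice.
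3) If the shortest path is unique, the wait of the sink ends at the exact iteration at which the whole graph converges.

The same bounds hold for asynchronous updates, with time measured in rounds. Some change to the algorithm is necessary, because we also show that the leading term of (1) is tight for the original schedule.

### A. Redundant Constraints

The flow conservation constraints sum to zero, so the constraint at $t$ follows from the others. A sink that does not update sends the zero message, which amounts to deleting this constraint. The integer program is unaffected by the deletion, but min-sum is not. We will see that its messages are then bounded above by an optimal dual solution and bounded below by the Bellman-Ford iteration, and that these bounds meet at a time that does not depend on $\epsilon$.

Several ingredients are known. Grounding a vertex, reduced weights, and residual graphs are standard [6]. Bayati, Shah, and Sharma [7] related max-product messages to auction prices. Updates by order statistics appear for b-matching in [8], and dual solutions are used to analyze asynchronous b-matching updates in [9]. Rising prices and termination at the destination are features of Bertsekas' auction algorithm for shortest paths [10], and the Bellman-Ford estimate that we use is classical [11]. Koehler and Shin [12] derive Dijkstra's algorithm from belief propagation on a different graphical model. Our contribution concerns the min-sum algorithm of [1], and we claim no speedup over these dedicated algorithms.

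Section II describes the algorithm and rewrites it in terms of prices. Section III proves the convergence theorem, gives lower bounds, and treats negative weights and disjoint paths.

## II. Shortest s-t Paths

Throughout, $G$ is finite and has no loops, parallel edges are allowed, and $t\neq s$ is reachable from $s$. Weights are positive except in Section III-C. Let $\sigma_s=1$, $\sigma_t=-1$, and $\sigma_v=0$ otherwise. The integer program is:

minimize:

$$\sum_{e\in E}w_ex_e$$

subject to:

$$\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=\sigma_v\ \text{ for } v\in V,\qquad x\in\{0,1\}^E. \tag{2}$$

A feasible solution is an s-t path together with cycles, so the optimal solutions are the shortest paths.

### A. Min-Sum with a Patient Sink

Let $\partial v$ be the set of edges incident to $v$, and for $f\in\partial v$ let $v_f$ be the other end of $f$. A *schedule* specifies which messages are updated at each time $n\geq1$.

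**Min-Sum Algorithm:**

1) Set $m^0_{v\to e}(0)=m^0_{v\to e}(1)=0$ for all $v$ and all $e\in\partial v$.
2) At time $n$, each scheduled message becomes
$$m^n_{v\to e}(x)=\min\sum_{f\in\partial v-\{e\}}\Big(w_fx_f+m^{n-1}_{v_f\to f}(x_f)\Big).$$
The minimum is over binary $x_{\partial v}$ with $x_e=x$ that satisfy the constraint at $v$, and is $+\infty$ if there are none. All other messages keep their values.
3) The belief of $e=(u,v)$ is $b^n_e(x)=w_ex+m^n_{u\to e}(x)+m^n_{v\to e}(x)$. Let $\Delta^n_e=b^n_e(1)-b^n_e(0)$.
4) The estimate of $e$ is 1 if $\Delta_e^n<0$, is 0 if $\Delta_e^n>0$, and is ? otherwise.

The *parallel schedule* updates every message at every time. This is the algorithm of [1] with its two half-steps merged, so time $n$ corresponds to the computation tree $T_e(n)$ used there.

***Definition** 2.1:* Let $\tau$ be the first time at which an edge entering $t$ has estimate 1, with $\tau=\infty$ if this never happens. A schedule is *patient* if no message sent by $t$ is updated at any time $n\leq\tau$.

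The sink can recognize $\tau$ from the messages it receives. A patient schedule is unrestricted after time $\tau$. The *patient parallel schedule* updates every message that Definition 2.1 allows.

Round 0 ends at time 0. Round $r$ ends as soon as every message sent by a vertex other than $t$ has been updated since the end of round $r-1$. We assume that every round ends. "After $r$ rounds" means at the end of round $r$ and at all later times. In both parallel schedules, a round is one iteration.

### B. Prices and Offers

If $x$ is feasible, then $m^n_{v\to e}(x_e)$ is finite for all $n$, by induction. Hence $\Delta_e$ and the following differences are well defined in $[-\infty,\infty]$. For $e=(u,v)$, define the *prices*

$$p_{u\to e}=m_{u\to e}(0)-m_{u\to e}(1),\qquad p_{v\to e}=m_{v\to e}(1)-m_{v\to e}(0)$$

and the *offers*

$$a_{e\to u}=p_{v\to e}+w_e,\qquad a_{e\to v}=p_{u\to e}-w_e.$$

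We omit the time index when it is clear. Note that

$$\Delta_e=a_{e\to u}-p_{u\to e}=p_{v\to e}-a_{e\to v}. \tag{3}$$

Let $k_v$ be $\sigma_v$ plus the in-degree of $v$.

***Lemma** 2.2:* An update sets $p_{v\to e}$ to the $k_v$-th smallest of the offers $a_{f\to v}$ with $f\in\partial v-\{e\}$. This value is understood to be $-\infty$ if $k_v=0$ and $+\infty$ if $k_v=|\partial v|$.

*Proof:* Put $z_f=x_f$ if $f$ leaves $v$ and $z_f=1-x_f$ if $f$ enters $v$. The constraint at $v$ becomes $\sum_f z_f=k_v$. The offer $a_{f\to v}$ is the change in the term of $f$ in step 2 when $z_f$ goes from 0 to 1. The price $p_{v\to e}$ is the message at $z_e=0$ minus the message at $z_e=1$.

An offer of $-\infty$ forces $z_f=1$, and an offer of $+\infty$ forces $z_f=0$. Suppose that $i$ of the other offers are $-\infty$ and $j$ are finite. Up to a finite constant, the new message is the sum of the $k_v-i-z_e$ smallest finite offers if $0\leq k_v-i-z_e\leq j$, and is $+\infty$ otherwise. It is finite for some $z_e$, so $0\leq k_v-i\leq j+1$. The price is therefore $-\infty$ if $k_v-i=0$, is $+\infty$ if $k_v-i=j+1$, and is the $(k_v-i)$-th smallest finite offer otherwise. ■

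With $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, the lemma gives two bounds on an updated price. For any $S\subseteq\partial v$,

$$p_{v\to e}\leq\max_{f\in S}a_{f\to v}\qquad\text{if } e\notin S\text{ and }|S|\geq k_v, \tag{4}$$

$$p_{v\to e}\geq\min_{f\in\partial v-S}a_{f\to v}\qquad\text{if } e\in S\text{ and }|S|\leq k_v. \tag{5}$$

## III. Convergence of Min-Sum

Let $E^*$ and $V^*$ be the sets of edges and vertices that lie on at least one shortest s-t path. Let $h$ be the largest number of edges in a shortest s-t path. Let $H$ be the largest number of edges in a directed walk that starts at $s$ and has weight at most $W$. Then

$$h\leq H\leq\lfloor W/w_{min}\rfloor,$$

and $H\leq|V|-1$ if $G$ is acyclic.

***Theorem** 3.1:* For any positive weights and any patient schedule:

a) After $H$ rounds, every edge outside $E^*$ has estimate 0. Moreover, starting at $s$ and repeatedly leaving the current vertex $u$ by an outgoing edge of least offer $a_{e\to u}$, until $t$ is reached, traces a shortest path. Ties may be broken arbitrarily.

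b) After $H+h$ rounds, an edge has estimate 0 iff it is outside $E^*$. If the shortest path is unique, all of its edges have estimate 1.

c) $\tau$ is finite iff the shortest path is unique. In that case the estimates equal the indicator vector of this path at every time $n\geq\tau$, and at no earlier time.

For the patient parallel schedule, the bound in (a) is always smaller than (1). The bound in (b) is at most (1) when $\epsilon\leq W$, and is never more than twice (1). Neither involves $\epsilon$.

The proof compares the prices with a single potential. Let $d(u,v)$ denote the distance from $u$ to $v$, and define

$$\pi(v)=\max\{0,\,W-d(s,v)\},\qquad \bar w_e=w_e+\pi(v)-\pi(u)\ \text{ for } e=(u,v).$$

***Lemma** 3.2:*

i) $\pi\geq0$, $\pi(s)=W$, and $\pi(t)=0$. Every edge has $\bar w_e\geq0$, with equality if $e\in E^*$.

ii) Let $R$ be a walk whose first edge is $e=(u,v)$. If $R$ ends at $t$ or has more than $H$ edges, then $w(R)\geq\pi(u)$. The inequality is strict if $e\notin E^*$.

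*Proof:* Part (i) follows from $d(s,v)\leq d(s,u)+w_e$ and the fact that $d(s,u)+w_e=d(s,v)\leq W$ for $e\in E^*$.

For (ii), suppose that $w(R)\leq\pi(u)$. Then $\pi(u)>0$, so $\pi(u)=W-d(s,u)$. A shortest $s$-$u$ path followed by $R$ is a walk from $s$ of weight at most $W$. It has at most $H$ edges, so $R$ must end at $t$. An s-t walk of weight at most $W$ is a shortest path. Hence $w(R)=\pi(u)$ and $e\in E^*$. ■

Given a shortest path $P$, let $S_v$ consist of the edge of $P$ leaving $v$, if there is one, and the edges outside $P$ that enter $v$. Since $P$ satisfies (2), $|S_v|=k_v$. Every edge belongs to the set of exactly one of its two ends. If $e$ joins $v$ and $y$ and $e\in S_v$, then

$$a_{e\to v}-\pi(v)=p_{y\to e}-\pi(y)-\bar w_e, \tag{6}$$

$$a_{e\to y}-\pi(y)=p_{v\to e}-\pi(v)+\bar w_e. \tag{7}$$

For $e=(y,v)\notin P$, these identities restate the definitions. For $e=(v,y)\in P$, they follow from $\pi(v)=w_e+\pi(y)$ and $\bar w_e=0$.

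***Lemma** 3.3:* For any schedule and any shortest path $P$, at all times and all vertices $v$,

$$p_{v\to e}\leq\pi(v)\ \text{ for } e\in\partial v-S_v,\qquad a_{e\to v}\leq\pi(v)\ \text{ for } e\in S_v.$$

*Proof:* By (6), the bounds on the prices imply the bounds on the offers at the same time. The bounds on the prices hold at time 0 because $\pi\geq0$. Every update preserves them, by (4) with $S=S_v$. ■

Call a time $n$ *silent* if $t$ has updated no message at times $1,\dots,n$. Let $D_r(v)$ be the least weight of a possibly empty walk from $v$ that ends at $t$ or has at least $r$ edges. Set $D_r(v)=\infty$ if there is no such walk.

***Lemma** 3.4:* At every silent time after $r\geq0$ rounds, $p_{v\to e}\geq D_r(v)$ for all $v$ and all $e$ entering $v$.

*Proof:* We have $D_0\leq0$, $D_r(t)\leq0$, and $D_r\leq D_{r+1}$. Also $D_{r+1}(v)\leq w_f+D_r(y)$ for every edge $f=(v,y)$. The claim thus holds for $r=0$ at time 0. It holds at $t$ for every $r$, since the prices of $t$ remain 0.

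Suppose that the claim for $r$ holds just before $v\neq t$ updates $p_{v\to e}$. Since $\sigma_v\geq0$, at most $k_v$ edges enter $v$. Taking these edges as $S$ in (5), the new price is at least

$$\min_{f=(v,y)}\big(w_f+D_r(y)\big)\geq D_{r+1}(v).$$

So the claim for $r$ persists once it holds, and the claim for $r+1$ holds one round later. ■

The sink is the only vertex whose in-degree exceeds $k_v$. This is why it has to wait.

***Lemma** 3.5:* Statements (a) and (b) of Theorem 3.1 hold at all silent times after $H$ and $H+h$ rounds, respectively.

*Proof:* We consider only silent times. After $H$ rounds, Lemma 3.4 gives $a_{e\to u}\geq w_e+D_H(v)$ for each $e=(u,v)$. By Lemma 3.2(ii),

$$a_{e\to u}\geq\pi(u)\ \text{ for every } e \text{ leaving } u,\ \text{ strictly if } e\notin E^*. \tag{8}$$

If $e=(u,v)\notin E^*$, then $e\notin S_u$ for any shortest path $P$. Thus $p_{u\to e}\leq\pi(u)<a_{e\to u}$, and $\Delta_e>0$ by (3).

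Now let $u\in V^*-\{t\}$ and choose $P$ through $u$. By Lemma 3.3, the edge of $P$ leaving $u$ has offer at most $\pi(u)$. By (8), every outgoing edge of least offer is then in $E^*$. Along edges of $E^*$, the potential drops by exactly the weight traversed. A walk from $s$ along such edges therefore repeats no vertex, and it reaches $t$ with weight $\pi(s)-\pi(t)=W$. This proves (a).

For (b), let $P$ be any shortest path, with edges $e_i=(v_{i-1},v_i)$ for $1\leq i\leq\ell$, where $\ell\leq h$. We claim that after $H+i$ rounds

$$p_{v_{i-1}\to e_i}\geq\pi(v_{i-1}),\ \text{ strictly if } P \text{ is the only shortest path.} \tag{9}$$

Write $v=v_{i-1}$. The set $\partial v-S_v$ consists of the edges other than $e_i$ that leave $v$, together with $e_{i-1}$ if $i>1$. After $H+i-1$ rounds, all of these have offers at least $\pi(v)$. For the outgoing edges this is (8), and for $e_{i-1}$ it follows from (7) and induction on $i$. If $P$ is the only shortest path, all of these inequalities are strict. Applying (5) with $S=S_v$ proves (9).

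By Lemma 3.3, $a_{e_i\to v_{i-1}}\leq\pi(v_{i-1})$. Then (3) and (9) give $\Delta_{e_i}\leq0$, strictly if $P$ is unique. Together with (a), this proves (b). ■

It remains to understand what happens when the wait ends. Given $P$, call a vertex $v$ *settled* if $a_{f\to v}>\pi(v)$ for all $f\in\partial v-S_v$.

***Lemma** 3.6:* Suppose that the schedule is patient and $\tau<\infty$. For any shortest path $P$, all vertices are settled at every time $n\geq\tau$.

*Proof:* There are four steps.

*Step 1: the positive parts of the prices rise until time $\tau$.* Write $x^+=\max\{x,0\}$ and $q=p^+$. Times $n\leq\tau$ are silent and $D_0=0$. By Lemma 3.4, all prices sent to entering edges are nonnegative at these times. Hence

$$a_{f\to v}=w_f+q_{v_f\to f}>0\ \text{ if } f \text{ leaves } v,\qquad a_{f\to v}^+=(q_{v_f\to f}-w_f)^+\ \text{ if } f \text{ enters } v. \tag{10}$$

Taking positive parts commutes with taking order statistics. So for $v\neq t$, the positive part of the value that an update would give $p_{v\to e}$ is a nondecreasing function $F_{v\to e}(q)$ of the current vector $q$. Set $F_{t\to e}=0$.

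We have $q^0=0\leq F(q^0)$. Suppose that $q^n\leq F(q^n)$ and $n<\tau$. Each coordinate of $q^{n+1}$ equals that of $q^n$ or that of $F(q^n)$, so

$$q^n\leq q^{n+1}\leq F(q^n)\leq F(q^{n+1}).$$

By induction, $q^\tau\leq F(q^\tau)$.

*Step 2: at time $\tau$, if $v$ is settled and $f\in\partial v-S_v$ has $\bar w_f=0$, then $y=v_f$ is settled.* We have $f\in S_y$, and (7) gives $p_{y\to f}>\pi(y)\geq0$. In particular $y\neq t$. By Step 1, an update of $p_{y\to f}$ would again produce a value above $\pi(y)$.

Suppose that some $g\in\partial y-S_y$ had $a_{g\to y}\leq\pi(y)$. By Lemma 3.3, the set $(S_y-\{f\})\cup\{g\}$ would consist of $k_y$ edges with offers at most $\pi(y)$. By (4), the update would produce at most $\pi(y)$, a contradiction.

*Step 3: all vertices are settled at time $\tau$.* Some edge $e$ entering $t$ has $\Delta_e<0$. Since $p_{t\to e}=0$, this means $a_{e\to t}>0=\pi(t)$. By Lemma 3.3, $e\notin S_t$, so $e$ is the last edge of $P$. The other edges of $\partial t-S_t$ leave $t$ and have positive offers by (10). Thus $t$ is settled. Applying Step 2 backwards along $P$ shows that every vertex of $P$ is settled.

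Let $y$ be a vertex not on $P$. If $\pi(y)=0$, then $y$ is settled by (10), because all edges of $\partial y-S_y$ leave $y$. If $\pi(y)>0$, let $f=(v,y)$ be the last edge of a shortest $s$-$y$ path. Then $\pi(v)=\pi(y)+w_f$, so $\bar w_f=0$, and $f\notin S_v$. The vertex $v$ is settled, either because it is on $P$ or by induction on decreasing $\pi$. By Step 2, so is $y$.

*Step 4: the vertices remain settled.* Suppose that all vertices are settled, and that any vertex $v$, possibly $t$, updates $p_{v\to e}$ with $e\in S_v$. By (5), the new price exceeds $\pi(v)$. By (7), the offer of $e$ at its other end $y$ still exceeds $\pi(y)$. No other update affects the offers in the definition of a settled vertex. ■

*Proof of Theorem 3.1:* Suppose that $\tau<\infty$, let $n\geq\tau$, and let $P$ be a shortest path. For an edge $e$, let $v$ be the end with $e\notin S_v$. Lemmas 3.3 and 3.6 give

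$$p_{v\to e}\leq\pi(v)<a_{e\to v}.$$

If $e\notin P$, then $v$ is the tail of $e$ and $\Delta_e>0$. If $e\in P$, then $v$ is the head of $e$ and $\Delta_e<0$. So the estimates equal the indicator vector of $P$. As $P$ was arbitrary, the shortest path is unique.

At each vertex $u\neq t$ of $P$, the edge of $P$ leaving $u$ has offer at most $\pi(u)$, and all other outgoing edges have larger offers. Thus (a) and (b) hold at all times $n\geq\tau$. All earlier times are silent, as are all times if $\tau=\infty$, so they are covered by Lemma 3.5.

Finally, suppose that the shortest path is unique. By (b), its last edge has estimate 1 after $H+h$ rounds, so $\tau<\infty$. By the definition of $\tau$, this edge does not have estimate 1 before time $\tau$. This completes the proof of (c). ■

### A. Tightness

We first show that the original schedule needs the leading term of (1), including its constant. The argument is a single-cycle computation in the manner of [13] and [5].

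***Proposition** 3.7:* Let $\ell\geq3$ be odd and let $\epsilon>0$. Let $G$ consist of two internally disjoint s-t paths $P$ and $Q$ with $\ell$ edges each. Give one edge of $Q$ weight $1+\epsilon$ and all other edges weight 1. For every integer $j$ with $0\leq j\leq\ell/\epsilon$, the estimates of the parallel schedule differ from the indicator vector of $P$ at time $n=j\ell+(\ell-1)/2$.

*Proof:* Every vertex has two incident edges and $k_v=1$. By Lemma 2.2, an update sets the price on one edge to the offer of the other. It follows that $\Delta_e^n$ is the signed weight of the walk of $2n+1$ edges around the cycle $P\cup Q$ that traverses $e$ forwards at its midpoint. An edge counts positively when traversed forwards and negatively otherwise.

Here $2n+1=(2j+1)\ell$. If $e$ is the middle edge of $P$ or $Q$, the walk therefore consists of $2j+1$ whole paths. For even $j$, the middle edge of $P$ has

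$$\Delta_e^n=(j+1)\ell-j(\ell+\epsilon)=\ell-j\epsilon\geq0, \tag{11}$$

so its estimate is not 1. For odd $j$, the middle edge of $Q$ has $\Delta_e^n=j(\ell+\epsilon)-(j+1)\ell\leq0$, so its estimate is not 0. ■

When $\ell/\epsilon$ is an integer, the parallel schedule is thus still incorrect at time

$$\frac{W^2}{\epsilon w_{min}}+\frac12\Big(\frac{W}{w_{min}}-1\Big).$$

The ratio of this time to (1) tends to 1 as $\epsilon\to0$. On the same graphs, the patient parallel schedule converges within $2\ell$ iterations for every $\epsilon>0$.

Next we show that the bounds of Theorem 3.1 leave little room.

***Proposition** 3.8:* For each integer $\ell\geq2$, the following hold on graphs with $W=\ell$ and $w_{min}=1$.

i) There is a graph with $H=h=\ell$ on which the patient parallel schedule has $\tau=2\ell$.

ii) Consider any deterministic algorithm in which each vertex initially knows only its incident edges and their weights, and exchanges arbitrary messages with its neighbors once per iteration. On some graph, $s$ needs at least $\ell-1$ iterations to choose the first edge of a shortest path.

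iii) There is a graph with six vertices and a unique shortest path on which, for every schedule of min-sum, the estimates are incorrect at all times $n\leq\ell/2$.

*Proof:* i) Take two internally disjoint s-t paths with $\ell$ and $\ell+1$ edges, all of weight 1. Let $e=(u,t)$ be the last edge of the shorter path. For $n\leq\min\{\tau,2\ell\}$, the price $p^n_{u\to e}$ is the signed weight of the $n$-edge walk that goes from $u$ back to $s$ and then along the longer path. This is at most 1 for $n<2\ell$. So $\Delta_e^n=1-p^n_{u\to e}\geq0$ at those times, and Theorem 3.1 gives $\tau=2\ell$.

ii) Take two internally disjoint s-t paths with $\ell$ edges each. Give the last edge of one path weight 2 and all other edges weight 1. The two choices of the heavy edge require different answers at $s$. They differ only on edges whose ends are at least $\ell-1$ hops from $s$, so $s$ cannot distinguish them in fewer iterations.

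iii) Take an edge $(s,t)$ of weight $\ell$ and, for $i=1,2$, the unit weight edges

$$(s,y_i),\quad(y_i,y_{3-i}),\quad(z_i,z_{3-i}),\quad(z_i,t).$$

Every vertex has three incident edges. An update takes the minimum of two offers at $s,z_1,z_2$ and the maximum of two offers at $t,y_1,y_2$.

Suppose that all prices lie in $[-n,n]$. The offers of the unit edges then lie in $[-n-1,n+1]$. The offer of $(s,t)$ is at least $-n$ at $s$ and at most $n$ at $t$. So every updated price lies in $[-n-1,n+1]$. By induction, all prices lie in $[-n,n]$ at time $n$, and $\Delta^n_{(s,t)}\geq\ell-2n\geq0$ for $n\leq\ell/2$. ■

Part (iii) shows that no schedule can remove the dependence on $W/w_{min}$ for graphs with cycles, even when the graph is fixed.

### B. Non-Uniqueness

As noted in [1], two symmetric shortest paths receive identical beliefs in the parallel schedule, so the estimates cannot single out one of them. That schedule can also reject both. With $\epsilon=0$, equation (11) gives $\Delta^n_e=\ell>0$ on the middle edges of both $P$ and $Q$ for every even $j$. So infinitely often, no s-t path survives.

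A patient schedule instead identifies the symmetric answer $E^*$, and Theorem 3.1(a) extracts a shortest path without perturbing the weights. The estimates 1 and ? should be read together in this case. By Theorem 3.1(c), no edge entering $t$ receives estimate 1 when there are ties, even if it lies on every shortest path.

### C. Negative Weights and Disjoint Paths

If the sink never updates, the argument extends to weights of either sign.

***Theorem** 3.9:* Let the weights be real. Suppose that every directed cycle has positive weight and that $d(u,t)>0$ for all $u\neq t$. Let $H$ now be the largest number of edges in a walk that either has weight at most 0, or starts at $s$ and has weight at most $W$. If $t$ never updates its messages, then statements (a) and (b) of Theorem 3.1 hold.

*Proof:* The proofs of Lemmas 3.3–3.5 use the signs of the weights only through Lemma 3.2 and the positivity of cycles. It suffices to prove Lemma 3.2 for

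$$\pi(v)=\max\Big\{W-d(s,v),\ \max_{y\in V}\big(-d(y,v)\big)\Big\}.$$

Taking $y=v$ shows that $\pi\geq0$, and the triangle inequality gives $\bar w_e\geq0$. For $v\in V^*$ and any $y$ from which $v$ is reachable,

$$W-d(s,v)=d(v,t)\geq d(y,t)-d(y,v)\geq-d(y,v).$$

Thus $\pi(v)=d(v,t)$ on $V^*$, which gives the rest of (i).

For (ii), suppose that $w(R)\leq\pi(u)$, and prepend to $R$ a path attaining the maximum that defines $\pi(u)$. The result either has weight at most 0, or starts at $s$ and has weight at most $W$. It has at most $H$ edges, so $R$ ends at $t$. Every nonempty walk ending at $t$ has positive weight, which excludes the first alternative. The resulting walk is therefore a shortest s-t path, so $w(R)=\pi(u)$ and $e\in E^*$. ■

The condition on $d(u,t)$ can be enforced by adding a large constant to the weights of the edges entering $t$. This does not change the set of shortest s-t paths. After this shift, $2|V|-2$ rounds suffice on any acyclic graph with arbitrary real weights.

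For $K$ edge-disjoint paths, let $\Pi_K$ be the program (2) with $\sigma_s=K$ and $\sigma_t=-K$, and let $c_K$ be its optimal value. The bound of [2] depends on the gap of $\Pi_K$. A silent sink replaces it with the gap of $\Pi_{K-1}$.

***Corollary** 3.10:* Let the weights be positive and let $K\geq1$. Suppose that $\Pi_K$ has a unique optimum. Suppose also that $\Pi_{K-1}$ has an optimum $Y$, and that all its other feasible solutions have weight at least $c_{K-1}+\delta$, where $\delta>0$. If $t$ never updates, the min-sum estimates for $\Pi_K$ equal its optimum after $\lfloor|V|(2+c_K/\delta)\rfloor$ rounds.

*Proof:* Form $G_Y$ by reversing the edges of $Y$ and negating their weights. Replacing $x_e$ by $1-x_e$ on $Y$ turns $\Pi_K$ into (2) on $G_Y$, with $W=c_K-c_{K-1}$. This leaves every $k_v$, price, and offer unchanged, and it negates $\Delta_e$ on $Y$.

Augmenting $Y$ along a cycle of $G_Y$ gives another feasible solution of $\Pi_{K-1}$. So every cycle of $G_Y$ has weight at least $\delta$. Augmenting $Y$ along a $u$-$t$ path of $G_Y$, with $u\neq t$, gives an edge-disjoint union of $K-1$ s-t paths, one $u$-$t$ path, and cycles. Its weight exceeds $c_{K-1}$, so $d(u,t)>0$ in $G_Y$. Theorem 3.9 therefore applies.

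A walk counted by $H$ has weight at most $W$. It decomposes into simple cycles and one simple path, and the path has weight at least $-c_{K-1}$. Hence there are at most $c_K/\delta$ cycles, and $H+h\leq|V|(2+c_K/\delta)$. ■

## IV. Conclusion and Future Work

For s-t paths with positive weights, the dependence of min-sum on the gap comes from one redundant constraint. If the sink updates from the start, about $W^2/(\epsilon w_{min})$ iterations can be necessary. If it waits, $2W/w_{min}$ iterations suffice, ties are permitted, and the sink detects convergence whenever the optimum is unique. These are worst-case comparisons for the zero initialization. We do not claim that waiting helps on every instance.

For several disjoint paths, Corollary 3.10 moves the dependence on the gap to a smaller problem but does not remove it. More generally, equivalent descriptions of one totally unimodular program can lead min-sum to converge at very different rates. It would be useful to know which other programs have a description for which the rate is independent of the gap.
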